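\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}

\title{A short proof of the limit theorems for almost conditionally identically distributed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is $\xi$-almost conditionally identically distributed ($\xi$-a.c.i.d.) when its predictive distributions form a martingale up to errors $\xi_n$. Battiston and Cappello showed that, if the errors are a.s.\ summable, the predictive distributions converge to a random measure and the shifted sequence converges stably to a conditionally i.i.d.\ one. They also derived a Central Limit Theorem (CLT) for the predictive distributions. We deduce both theorems from one telescoping inequality for products of adapted random variables. The argument needs no tightness, no existence theorem for stable limits and no martingale CLT, and it removes the integrability assumptions from the predictive CLT. Their strong law, absolute continuity criterion and multivariate CLT follow in a few lines each. Their two CLTs for the empirical distribution are false as stated: we give a counter-example, and prove them under one further assumption.
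\end{abstract}

\section{Introduction}

Consider random variables $X_1,X_2,\dots$ with values in a Polish space $(E,\mathcal E)$, and let $P_n$ be the predictive distribution of $X_{n+1}$ given $X_1,\dots,X_n$. The sequence is conditionally identically distributed (c.i.d.) when $(P_n)_{n\ge0}$ is a martingale \cite{kal88,bpr04}. It is $\xi$-a.c.i.d.\ when the martingale identity fails by at most $\xi_n$ at time $n$, see Definition~\ref{def:acid}. This larger class was introduced in \cite{bc25} to cover predictive rules used in Bayesian predictive inference, a subject reviewed in \cite{fp25}.

Battiston and Cappello \cite{bc26} develop the limit theory of these sequences. It rests on their Theorem~2: if $\sum_n\xi_n<\infty$ a.s., then $P_n$ converges to a random probability measure $\tF$, and $(X_n,X_{n+1},\dots)$ converges stably with representing measure $\tF^\infty$. Their Theorem~4 is the accompanying CLT for $\sqrt n(P_n(A)-\tF(A))$, which yields credible intervals.

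The available proofs of these two theorems use separate sets of tools. The first follows the c.i.d.\ argument of \cite{bpr04}. It combines an induction on the number of coordinates, tightness, the identification of limit points through the Lusin--Souslin theorem, and two applications of an existence lemma for stable limits. Asymptotic exchangeability can be reached more quickly through \cite[Lemma~8.2]{ald85} or \cite[Theorem~2]{lpr}, but the limit measure is then assumed or imported from \cite{bpr06}. The second proof extends the martingale CLTs of \cite{hh80} to finite and then infinite arrays with drift, and verifies seven conditions, one of which needs a strong law for the squared increments. The closely related CLT of \cite{bcpr11} is also obtained by reduction to martingale CLTs. For a predictive CLT that allows cancellation in the drift, under domination conditions, see \cite{fnprw}.

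Our aim is to prove both theorems from scratch with a single estimate. For numbers in the unit disc, $|\prod_k u_k-\prod_k c_k|\le\sum_k|u_k-c_k|$. If the $u_k$ are replaced by adapted random variables $U_k$, and the $c_k$ are known at time $n$, this becomes
\begin{equation}\label{eq:key}
\Big|\E_n\prod_{k>n}U_k-\prod_{k>n}c_k\Big|\le 3\,\E_n\Big(1\wedge\sum_{k>n}|\E_{k-1}U_k-c_k|\Big).
\end{equation}
Theorem~\ref{thm:ae} uses $U_k=f_{k-n}(X_k)$, and Theorem~\ref{thm:clt} uses $U_k=\exp\{\im t\sqrt n(P_{k-1}(A)-P_k(A))\}$. In both cases $c_k$ is the forecast of $U_k$ obtained by freezing the current predictive distribution or the current variance. Because of the truncation at $1$, it is enough that the sum in \eqref{eq:key} tends to zero along almost every path. From outside we use only textbook results: martingale convergence, the embedding of a Polish space in the Hilbert cube, and the Riesz, Stone--Weierstrass, portmanteau and L\'evy continuity theorems.

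The devices behind \eqref{eq:key} are classical. Stopping on the accumulated drift is the method of Robbins and Siegmund \cite{rs71}. Replacing one factor at a time goes back to Lindeberg and L\'evy, see \cite[Section~35]{bil95}, and random variances known at the starting time appear in \cite{eag75}. The nearest relative of Lemma~\ref{lem:prod} is the principle of conditioning \cite{jak86}, particularly Xue's stable version \cite[Theorem~1]{pt07}, which also discards an initial block of terms as we do in Theorem~\ref{thm:joint}. Compactifying the state space is standard too. The contribution here is to show that \eqref{eq:key} can replace the machinery listed above.

Theorems are numbered as in \cite{bc26}. Section~\ref{sec:acid} contains the definition and the proof of \eqref{eq:key}. Section~\ref{sec:ae} treats the Strong Law of Large Numbers (SLLN) and asymptotic exchangeability, and Section~\ref{sec:ac} absolute continuity. Section~\ref{sec:clt} proves the CLTs and corrects Theorems~5 and~6 of \cite{bc26}. Two standard facts and the computations for a counter-example are in the Appendix, which is not needed for Theorems~2 and~4 as stated in \cite{bc26}.

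\medskip
\noindent\textbf{Notation}: The probability space is $(\Omega,\mathcal A,\PP)$. We set $\cG_n=\sigma(X_1,\dots,X_n)$, with $\cG_0$ trivial, $\cG_\infty=\sigma(X_1,X_2,\dots)$ and $\E_n=\E(\cdot\mid\cG_n)$. We take $P_n$ to be a regular conditional distribution, and write $\nu f=\int f\,\di\nu$ and $\I_A$ for the indicator of $A$. Random variables (r.v.s) $Z_n$ \emph{converge stably with representing measure} $\nu$ if, whenever $\PP(H)>0$, the law of $Z_n$ under $\PP(\cdot\mid H)$ converges weakly to $\E(\nu(\cdot)\mid H)$. An infinite product is the limit, possibly zero, of its partial products. Finally, $\N(0,0)=\delta_0$.

\section{$\xi$-a.c.i.d. Random Variables}\label{sec:acid}

\begin{definition}[\cite{bc25,bc26}]\label{def:acid}
Let $\xi=(\xi_n)_{n\ge0}$ be non-negative and adapted. The sequence $(X_n)_{n\ge1}$ is \emph{$\xi$-a.c.i.d.} if $\E_nP_{n+1}(A)\le P_n(A)+\xi_n$ a.s., for each $n\ge0$ and $A\in\mathcal E$.
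\end{definition}

Throughout, $r_n=\sum_{k\ge n}\xi_k$. For every measurable $f:E\to[0,1]$,
\begin{equation}\label{eq:drift}
|\E_nP_{n+1}f-P_nf|\le\xi_n\qquad\text{a.s.}
\end{equation}
For $f=\I_A$ this is the definition applied to $A$ and $A^c$, and a general $f$ is the uniform limit of the averages $l^{-1}\sum_{j=1}^l\I_{\{f\ge j/l\}}$.

The next two lemmas hold for any filtration.

\begin{lemma}\label{lem:stop}
Let $(Z_k)_{k\ge n}$ be adapted complex r.v.s with $|Z_k|\le1$. Put $d_k=\E_kZ_{k+1}-Z_k$ and $D=\sum_{k\ge n}|d_k|$. Then $Z_k$ converges a.s.\ on $\{D<\infty\}$, and
\[
|\E_nZ_N-Z_n|\le3\,\E_n(1\wedge D)\qquad\text{a.s., for all }N\ge n.
\]
\end{lemma}

\begin{proof}
For $b>0$, let $T=\inf\{k\ge n:|d_n|+\dots+|d_k|>b\}$. Then $Z_{k\wedge T}-\sum_{n\le j<k\wedge T}d_j$ is a martingale, and it is bounded because $\sum_{n\le j<T}|d_j|\le b\wedge D$. Hence $Z_k$ converges a.s.\ on $\{T=\infty\}=\{D\le b\}$, and $b$ is arbitrary. For $b=1$, the martingale property gives $|\E_nZ_{N\wedge T}-Z_n|\le\E_n(1\wedge D)$, while $|Z_N-Z_{N\wedge T}|\le2\,\I_{\{D>1\}}\le2(1\wedge D)$.
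\end{proof}

\begin{lemma}\label{lem:prod}
Let $m_n\to\infty$ be integers. For $k>m_n$, let $U_{n,k}$ be $\cG_k$-measurable and $c_{n,k}$ be $\cG_{m_n}$-measurable, both of modulus at most $1$, with a.s.\ convergent products $U_n=\prod_kU_{n,k}$ and $c_n=\prod_kc_{n,k}$. Suppose that, a.s.,
\[
c_n\to c\qquad\text{and}\qquad D_n:=\sum_{k>m_n}|\E_{k-1}U_{n,k}-c_{n,k}|\to0.
\]
Then $\E_{m_n}U_n\to c$ a.s., and $\E(\I_HU_n)\to\E(\I_Hc)$ for every $H\in\mathcal A$.
\end{lemma}

\begin{proof}
Fix $n$ and $N>m_n$. Put
\[
Z_k=\prod_{m_n<j\le k}U_{n,j}\prod_{k<j\le N}c_{n,j},\qquad m_n\le k\le N,
\]
and keep $Z_k$ constant after time $N$. For $m_n<k\le N$, the increment $Z_k-Z_{k-1}$ is $U_{n,k}-c_{n,k}$ times a $\cG_{k-1}$-measurable factor of modulus at most $1$. Applying Lemma~\ref{lem:stop} and letting $N\to\infty$, we obtain \eqref{eq:key}:
\[
|\E_{m_n}U_n-c_n|\le3\,\E_{m_n}(1\wedge D_n).
\]
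The right side tends to $0$ a.s. Indeed, martingale convergence gives $\limsup_n\E_{m_n}(1\wedge D_n)\le\sup_{j\ge l}(1\wedge D_j)$ for every $l$, as in \cite[Theorem~2]{bd62}. For the last claim, put $h_k=\PP(H\mid\cG_k)$ and note that
\[
|\E(\I_HU_n)-\E(\I_H\E_{m_n}U_n)|=|\E((h_\infty-h_{m_n})U_n)|\le\E|h_\infty-h_{m_n}|\to0.\qedhere
\]
\end{proof}

\section{SLLN and asymptotic exchangeability}\label{sec:ae}

Suppose that $\sum_n\xi_n<\infty$ a.s. By \eqref{eq:drift} and Lemma~\ref{lem:stop}, for measurable $f:E\to[0,1]$ the limit $V_f=\lim_nP_nf$ exists a.s., and
\begin{equation}\label{eq:bias}
|\E_nV_f-P_nf|\le3\,\E_n(1\wedge r_n)\qquad\text{a.s.}
\end{equation}
By linearity, $V_f$ exists for all bounded measurable $f$. The SLLN then follows just as in \cite{bpr04,bc26}.

\begin{theorem}\label{thm:slln}
Let $(X_n)_{n\ge1}$ be $\xi$-a.c.i.d.\ with $\sum_n\xi_n<\infty$ a.s. For bounded measurable $f$, $\frac1n\sum_{k\le n}f(X_k)\to V_f$ a.s.\ and in $L^1$.
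\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:avg} to $Q_k=f(X_k)$, and then bounded convergence.
\end{proof}

We now come to the main theorem. The second assertion of (i) is not part of the statement in \cite{bc26}. It identifies the centering in the CLTs.

\begin{theorem}\label{thm:ae}
Let $(X_n)_{n\ge1}$ be $\xi$-a.c.i.d.\ with $\sum_n\xi_n<\infty$ a.s. There is a random probability measure $\tF$ on $E$ for which:
\begin{enumerate}
\item[(i)] $P_n\to\tF$ weakly a.s., and $P_nf\to\tF f$ a.s.\ for each bounded measurable $f$;
\item[(ii)] $(X_n,X_{n+1},\dots)$ converges stably with representing measure $\tF^\infty$.
\end{enumerate}
Consequently, the law of $(X_n,X_{n+1},\dots)$ converges weakly to the exchangeable law $\E[\tF^\infty(\cdot)]$.
\end{theorem}

\begin{proof}
Every Polish space is homeomorphic to a $G_\delta$ subset of the compact space $K=[0,1]^{\mathbb N}$ \cite[Theorem~4.14]{kec95}, so we regard $E$ as a Borel subspace of $K$. The open sets of $E$ are the traces of those of $K$. By the portmanteau theorem, probability measures on $E$ therefore converge weakly to a probability measure on $E$ as soon as they do so on $K$. The same holds for $E^\infty\subset K^\infty$.

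(i) Since $C(K)$ is separable, outside one null set $P_ng$ converges for all $g\in C(K)$. By the Riesz theorem, the limit is $\tF g$ for a random probability measure $\tF$ on $K$. Let $f:K\to[0,1]$ be Borel and $g:K\to[0,1]$ continuous. Using $V_g=\tF g$, and then \eqref{eq:bias} for $|f-g|$,
\[
\E|V_f-\tF f|\le\E V_{|f-g|}+\E\tF|f-g|\le(\E P_n+\E\tF)|f-g|+3\,\E(1\wedge r_n).
\]
Choose $n$ to make the last term small. Then choose $g$ to make the other term small, by density of continuous functions in $L^1$ of the finite measure $\E P_n+\E\tF$. Thus $V_f=\tF f$ a.s. The case $f=\I_E$ gives $\tF(E)=1$ a.s., and (i) follows after redefining $\tF$ on a null set.

(ii) Let $g(x)=f_1(x_1)\cdots f_d(x_d)$, with $f_j:K\to[0,1]$ continuous. In Lemma~\ref{lem:prod} take $m_n=n$,
\[
U_{n,n+j}=f_j(X_{n+j}),\qquad c_{n,n+j}=P_nf_j\qquad(1\le j\le d),
\]
and all later factors equal to $1$. By (i), $c_n\to\tF^\infty g$ and $D_n=\sum_{j\le d}|P_{n+j-1}f_j-P_nf_j|\to0$ a.s. Hence, for every $H\in\mathcal A$,
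\[
\E[\I_H\,g(X_{n+1},X_{n+2},\dots)]\to\E[\I_H\,\tF^\infty g].
\]
By the Stone--Weierstrass theorem, such $g$ span a dense subspace of $C(K^\infty)$. The convergence therefore holds for all $g\in C(K^\infty)$, which proves (ii). The final claim is the case $H=\Omega$.
\end{proof}

\section{Absolute Continuity of $\tF$}\label{sec:ac}

As in \cite{bc26}, we compare $P_n$ with $\E_n\tF$. That paper takes $\xi$ non-random at this point, a restriction which \eqref{eq:bias} makes unnecessary.

\begin{theorem}\label{thm:ac}
In the setting of Theorem~\ref{thm:ae}, let $\lambda$ be a $\sigma$-finite measure on $E$. Then $\tF\ll\lambda$ a.s.\ if and only if, with probability one, every $B\in\mathcal E$ with $\lambda(B)=0$ satisfies both $P_n(B)\to0$ and $P_n(B)\to\tF(B)$.
\end{theorem}

\begin{proof}
Sufficiency is immediate. Suppose that $\tF\ll\lambda$ a.s. By Fubini's theorem, the measure $\PP(\di\omega)\tF(\omega,\di x)$ on $\cG_n\otimes\mathcal E$ is absolutely continuous with respect to $\PP\otimes\lambda$. If $\varphi_n$ is its density, then $\int_B\varphi_n\,\di\lambda$ is a version of $\E_n\tF(B)$. By \eqref{eq:bias}, with probability one,
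\[
\Big|P_n(B)-\int_B\varphi_n\,\di\lambda\Big|\le3\,\E_n(1\wedge r_n)
\]
for all $n$ and all $B$ in a countable generating algebra, hence for all $B\in\mathcal E$ by the monotone class theorem. The right side tends to $0$ a.s., as in Lemma~\ref{lem:prod}. So, a.s., $P_n(B)\to0=\tF(B)$ for all $\lambda$-null $B$.
\end{proof}

\section{CLTs for $\xi$-a.c.i.d. sequences}\label{sec:clt}

Fix a bounded measurable $f:E\to\mathbb R$. The statements in \cite{bc26} concern $f=\I_A$. Put $\Delta_k=P_kf-P_{k-1}f$.

\begin{assumption}\label{ass}
For some finite r.v.\ $\eta_0^2$, with probability one,
\[
\sqrt n\,r_n\to0,\qquad k^2\,\E_{k-1}\Delta_k^2\to\eta_0^2,\qquad\sum_{k\ge1}k^2\,\E_{k-1}\Delta_k^4<\infty.
\]
\end{assumption}

Theorem~4 of \cite{bc26} assumes more: that the last series has finite expectation, that the second limit also holds in $L^1$, and that $\sup_n\E\sup_{k\ge n}n|\Delta_k|<\infty$. Under Assumption~\ref{ass}, Theorem~\ref{thm:ae} applies, and we may define
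\[
B_n=\sqrt n\,(P_nf-\tF f),\qquad C_n=\sqrt n\,\Big(\frac1n\sum_{k\le n}f(X_k)-P_nf\Big),\qquad W_n=C_n+B_n.
\]
We first specialize Lemma~\ref{lem:prod} to exponential factors.

\begin{lemma}\label{lem:gauss}
Let $m_n\to\infty$. For $k>m_n$, let $Y_{n,k}$ be real, bounded and $\cG_k$-measurable, with a.s.\ convergent sum $S_n=\sum_kY_{n,k}$, and let $a_{n,k}\ge0$ be $\cG_{m_n}$-measurable. Suppose that, a.s., $\sum_ka_{n,k}\to a<\infty$ and the three sums
\begin{equation}\label{eq:three}
\sum_k|\E_{k-1}Y_{n,k}|,\qquad\sum_k|\E_{k-1}Y_{n,k}^2-a_{n,k}|,\qquad\sum_k\E_{k-1}Y_{n,k}^4
\end{equation}
tend to $0$. Then $\E_{m_n}e^{\im S_n}\to e^{-a/2}$ a.s., and $\E(\I_He^{\im S_n})\to\E(\I_He^{-a/2})$ for every $H\in\mathcal A$.
\end{lemma}

\begin{proof}
Take $U_{n,k}=e^{\im Y_{n,k}}$ and $c_{n,k}=e^{-a_{n,k}/2}$. Write $Y=Y_{n,k}$ and $v=\E_{k-1}Y^2$. Passing from $\E_{k-1}e^{\im Y}$ to $1-v/2$, then to $e^{-v/2}$, then to $c_{n,k}$, Taylor's formula gives
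\[
|\E_{k-1}U_{n,k}-c_{n,k}|\le|\E_{k-1}Y|+\E_{k-1}|Y|^3+v^2+|v-a_{n,k}|.
\]
By Cauchy--Schwarz, $v^2\le\E_{k-1}Y^4$ and $\sum_k\E_{k-1}|Y|^3\le(\sum_kv)^{1/2}(\sum_k\E_{k-1}Y^4)^{1/2}$, where $\sum_kv\to a$. Thus $D_n\to0$ a.s., and Lemma~\ref{lem:prod} applies.
\end{proof}

\begin{theorem}\label{thm:clt}
Let $(X_n)_{n\ge1}$ be $\xi$-a.c.i.d.\ and let Assumption~\ref{ass} hold. Then $B_n$ converges stably with representing measure $\N(0,\eta_0^2)$. In particular, it converges in distribution to the law with characteristic function $\E e^{-\eta_0^2t^2/2}$. Moreover, $\PP(B_n\in\cdot\mid\cG_n)\to\N(0,\eta_0^2)$ weakly, a.s.
\end{theorem}

\begin{proof}
After an affine change, $0\le f\le1$. Put $\sigma_k^2=k(k-1)\E_{k-1}\Delta_k^2$ and $w_{n,k}=n/(k(k-1))$, so that $\sigma_k^2\to\eta_0^2$ a.s.\ and $\sum_{k>n}w_{n,k}=1$. For $t\in\mathbb R$, take $m_n=n$ and
\[
Y_{n,k}=-t\sqrt n\,\Delta_k,\qquad a_{n,k}=t^2w_{n,k}\,\sigma_n^2.
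\]
Then $S_n=tB_n$ by Theorem~\ref{thm:ae}(i), $\sum_ka_{n,k}\to t^2\eta_0^2$, and $\E_{k-1}Y_{n,k}^2=t^2w_{n,k}\sigma_k^2$. The sums in \eqref{eq:three} are at most
\[
|t|\sqrt n\,r_n,\qquad t^2\sup_{k>n}|\sigma_k^2-\sigma_n^2|,\qquad t^4\sum_{k>n}k^2\,\E_{k-1}\Delta_k^4,
\]
and each tends to $0$ by the corresponding part of Assumption~\ref{ass}. Lemma~\ref{lem:gauss} and L\'evy's continuity theorem under $\PP(\cdot\mid H)$ give stable convergence. Lemma~\ref{lem:gauss} also gives $\E_ne^{\im tB_n}\to e^{-\eta_0^2t^2/2}$ a.s., so the last claim follows from Lemma~\ref{lem:cf}.
\end{proof}

We turn to the empirical distribution. Following \cite{bcpr11,bc26}, we write
\begin{equation}\label{eq:zeta}
\sqrt n\,C_n=\sum_{k\le n}\zeta_k,\qquad\zeta_k=f(X_k)-P_{k-1}f-k\Delta_k.
\end{equation}
Theorems~5 and~6 of \cite{bc26} assert that $C_n$ and $W_n$ converge in distribution, with no assumption on the covariance of $f(X_k)$ and $k\Delta_k$. Their proof bounds the mixed term of $n^{-1}\sum_{k\le n}\zeta_k^2$ by Cauchy--Schwarz, but this does not make it converge. Both statements can fail, even for c.i.d.\ sequences.

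\begin{example}\label{ex}
Let $E=\{0,1\}$, $f=\I_{\{1\}}$, and $\epsilon_k=(-1)^j$ for $j!\le k<(j+1)!$, $j\ge1$. Define $p_k=P_k(\{1\})$ by
\[
p_0=\frac12,\qquad p_k=p_{k-1}+\frac{\epsilon_k}{k}\,p_{k-1}(1-p_{k-1})(X_k-p_{k-1}).
\]
All hypotheses of Theorems~4--6 of \cite{bc26} hold with $\xi=0$, yet neither $C_n$ nor $W_n$ converges in distribution. This is proved in Appendix~\ref{app:ex}.
\end{example}

Once the covariance is assumed to converge, Lemma~\ref{lem:gauss} gives a joint limit of the form found in \cite{bcpr11}.

\begin{theorem}\label{thm:joint}
In the setting of Theorem~\ref{thm:clt}, suppose also that $\E_{k-1}[(f(X_k)-P_{k-1}f)\,k\Delta_k]\to\gamma$ a.s., and put $\eta_2^2=\tF(f^2)-(\tF f)^2-2\gamma+\eta_0^2$. Then $(C_n,B_n)$ converges stably with representing measure $\N(0,\eta_2^2)\otimes\N(0,\eta_0^2)$.
\end{theorem}

\begin{proof}
Again let $0\le f\le1$. Expanding the square shows that $\tau_k^2:=\E_{k-1}\zeta_k^2\to\eta_2^2$ a.s. For $s,t\in\mathbb R$, take $m=m_n=\lfloor n^{1/4}\rfloor$ and
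\[
(Y_{n,k},\,a_{n,k})=\begin{cases}(s\zeta_k/\sqrt n,\ s^2\tau_m^2/n),&m<k\le n,\\ (-t\sqrt n\,\Delta_k,\ t^2w_{n,k}\sigma_m^2),&k>n.\end{cases}
\]
Then $\sum_ka_{n,k}\to s^2\eta_2^2+t^2\eta_0^2$. By \eqref{eq:zeta}, $|\sum_{k\le m}\zeta_k|\le m$, so $|S_n-sC_n-tB_n|\le|s|n^{-1/4}$. In \eqref{eq:three}, the terms with $k>n$ are handled as in Theorem~\ref{thm:clt}, with $\sigma_m$ in place of $\sigma_n$. Since $|\E_{k-1}\zeta_k|\le k\xi_{k-1}$ and $\zeta_k^4\le8(1+k^4\Delta_k^4)$, the terms with $k\le n$ contribute at most
\[
\frac{|s|}{\sqrt n}\sum_{j=0}^{n-1}r_j,\qquad s^2\sup_{k>m}|\tau_k^2-\tau_m^2|,\qquad8s^4\sum_{k>m}\big(k^{-2}+k^2\,\E_{k-1}\Delta_k^4\big).
\]
All three tend to $0$ a.s. We conclude by Lemma~\ref{lem:gauss} and the continuity theorem.
\end{proof}

Adding the two coordinates gives the last of the three CLTs.

\begin{theorem}\label{thm:emp}
Under the assumptions of Theorem~\ref{thm:joint}, $W_n$ converges stably with representing measure $\N(0,\eta_2^2+\eta_0^2)$.
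\end{theorem}

The rate condition in Theorem~5 of \cite{bc26} reads $\sum_{j\le n}j\xi_j=o(\sqrt n)$ a.s. It implies the one in Assumption~\ref{ass}, because $r_n\le\sum_{k\ge n}\frac1{k(k+1)}\sum_{j\le k}j\xi_j$ for $n\ge1$. So the existence of $\gamma$ is the only hypothesis we have added.

\subsection{Multivariate CLTs}

For $A_1,\dots,A_d\in\mathcal E$, let $\boldsymbol\Delta_k$ and $\mathbf B_n$ be the vectors with coordinates $P_k(A_j)-P_{k-1}(A_j)$ and $\sqrt n(P_n(A_j)-\tF(A_j))$. Put $\mathbf V_n=\frac1n\sum_{k\le n}k^2\boldsymbol\Delta_k\boldsymbol\Delta_k^T$, and read $\mathbf V_n^{-1/2}$ as $0$ when $\mathbf V_n$ is singular.

\begin{theorem}\label{thm:mult}
Let $(X_n)_{n\ge1}$ be $\xi$-a.c.i.d.\ with $\sqrt n\,r_n\to0$ a.s. Suppose that $\sum_kk^2\,\E|\boldsymbol\Delta_k|^4<\infty$ and that $k^2\,\E_{k-1}\boldsymbol\Delta_k\boldsymbol\Delta_k^T\to\Gamma$ a.s., where $\Gamma$ is a positive definite, possibly random, matrix. Then $\mathbf V_n^{-1/2}\mathbf B_n$ converges in distribution to $\N(0,I_d)$.
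\end{theorem}

\begin{proof}
For $u\in\mathbb R^d$, Theorem~\ref{thm:clt} with $f=\sum_ju_j\I_{A_j}$ gives $\E_ne^{\im u^T\mathbf B_n}\to e^{-u^T\Gamma u/2}$ a.s. By Lemma~\ref{lem:cf}, the law of $\mathbf B_n$ given $\cG_n$ converges weakly to $\N(0,\Gamma)$ a.s. The matrix $\mathbf V_n$ is $\cG_n$-measurable, and it tends to $\Gamma$ a.s.\ by Lemma~\ref{lem:avg} applied to each entry. Hence the law of $\mathbf V_n^{-1/2}\mathbf B_n$ given $\cG_n$ converges weakly to $\N(0,I_d)$ a.s. Taking expectations completes the proof.
\end{proof}

The case $d=1$ gives the credible intervals of \cite[Corollary~2]{bc26} when $\eta_0^2>0$ a.s.

\appendix

\section{Auxiliary results}

Both lemmas are known, see \cite{bcpr11} for the first and \cite{bpr06} for the second.

\begin{lemma}\label{lem:avg}
Let $(Q_k)_{k\ge1}$ be real and adapted, with $\sum_kk^{-2}\E Q_k^2<\infty$ and $\E_{k-1}Q_k\to Q$ a.s. Then $\frac1n\sum_{k\le n}Q_k\to Q$ a.s.
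\end{lemma}

\begin{proof}
The martingale $\sum_{k\le n}(Q_k-\E_{k-1}Q_k)/k$ is bounded in $L^2$, so it converges a.s. Kronecker's lemma gives $\frac1n\sum_{k\le n}(Q_k-\E_{k-1}Q_k)\to0$, and the Ces\`aro means of $\E_{k-1}Q_k$ tend to $Q$.
\end{proof}

\begin{lemma}\label{lem:cf}
Let $\nu_n,\nu$ be random probability measures on $\mathbb R^d$ whose characteristic functions satisfy $\hat\nu_n(u)\to\hat\nu(u)$ a.s., for each $u$. Then $\nu_n\to\nu$ weakly, a.s.
\end{lemma}

\begin{proof}
By Fubini's theorem, for almost every $\omega$ the convergence holds for Lebesgue-almost every $u$. For such $\omega$, Fourier inversion and dominated convergence give $\nu_ng\to\nu g$ for all smooth $g$ with compact support. As $\nu$ is a probability measure, weak convergence follows.
\end{proof}

\section{Proof of Example~\ref{ex}}\label{app:ex}

Put $q_k=p_k(1-p_k)$. Since $|\Delta_k|\le q_{k-1}\le p_{k-1}\wedge(1-p_{k-1})$, the recursion stays in $[0,1]$. It defines a martingale, so $\xi=0$ is admissible and $q_k$ converges a.s.\ to some $q$. Moreover $k|\Delta_k|\le1/4$, and $k^2\,\E_{k-1}\Delta_k^2=q_{k-1}^3\to q^3$ a.s.\ and in $L^1$. This verifies Assumption~\ref{ass} and the three further hypotheses listed after it. The limit $q$ is not a.s.\ zero, because
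\[
\E q=\frac14-\operatorname{Var}\big(\lim_kp_k\big)=\frac14-\sum_{k\ge1}\frac{\E q_{k-1}^3}{k^2}\ge\frac14-\frac2{64}>0.
\]

In \eqref{eq:zeta} we have $\zeta_k=(1-\epsilon_kq_{k-1})(X_k-p_{k-1})$. Thus $C_n$ and $W_n=C_n-\sqrt n\sum_{k>n}\Delta_k$ are sums of martingale differences. With $\bar\epsilon_n=\frac1n\sum_{k\le n}\epsilon_k$, orthogonality gives
\begin{align*}
\E C_n^2&=\frac1n\sum_{k\le n}\E\big[q_{k-1}(1-\epsilon_kq_{k-1})^2\big]=\E(q+q^3)-2\bar\epsilon_n\,\E q^2+o(1),\\
\E W_n^2&=\E C_n^2+n\sum_{k>n}k^{-2}\,\E q_{k-1}^3=\E C_n^2+\E q^3+o(1).
\end{align*}
Along $n=(j+1)!-1$ we have $\bar\epsilon_n-(-1)^j\to0$. As $\E q^2>0$, neither second moment converges.

In each of the two sums, the martingale differences are bounded by constants whose squares add up to at most $25/16+1/16<2$. By the Azuma--Hoeffding inequality, $\PP(|C_n|>x)$ and $\PP(|W_n|>x)$ are at most $2e^{-x^2/4}$. So $(C_n^2)$ and $(W_n^2)$ are uniformly integrable, and convergence in distribution would force the second moments to converge. \qed

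\end{document}
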